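# THE COST OF CERTIFYING AN INTERVENTION: A MIN-CUT EXPONENT FOR OUTCOME-ONLY EXPERIMENTS, AND UNDECIDABILITY WHEN SOME MEDIATORS ARE RECORDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal graph and observational data often bound intervention responses without identifying them, and experiments must then settle the decision. We ask how many are needed. Every variable takes at most $K$ values, the observational distribution is known and strictly positive, and a correct causal diagram or partial ancestral graph (PAG) is given. We study the exponent $\omega$ in the worst-case cost $K^{\omega}/\epsilon^2$ of certifying an $\epsilon$-optimal intervention as $\epsilon\to0$. When experiments report only the outcome, we determine $\omega$ for every graph and every family of admissible targets. It is the size of a minimum vertex cut between the treatments and the unidentified mechanisms, maximized over compatible diagrams and undominated targets. When experiments also record some of the mediators, the exponent depends on the capacity of index-coding problems. We give an explicit PAG with $18.5\le\omega\le18.95$. Using Yashfe's theorem on almost entropic vectors, we prove that no algorithm can decide whether recording a given set of mediators lowers $\omega$.

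## 1 INTRODUCTION

Causal Bayesian optimization and causal bandits use a graph and observational data to save experiments (Lattimore et al., 2016; Aglietti et al., 2020a). The graph removes targets that cannot be optimal (Lee & Bareinboim, 2018; 2019; Park et al., 2025). The data identify some of the remaining responses (Tian & Pearl, 2002; Jaber et al., 2019) and bound others (Zhang & Bareinboim, 2017; Bellot, 2024). PAG-CBO (Anonymous, 2027) joins these steps: it intersects observational and experimental intervals until one action is certified. Its authors ask how much of the remaining uncertainty a good decision requires us to remove. They prove that their certificate is valid and bound regret by the information gain of the surviving actions, but leave the necessary number of experiments undetermined. Appendix A describes the nearest earlier results.

A small example shows what intervals miss. Suppose that treatments $X_1,\dots,X_m$ act on $Y$ through one unconfounded mediator $M$, and that another treatment $T_0$ is confounded with $Y$. All $K^{m+1}$ responses can have overlapping intervals. Yet each is a known average of the same $K^2$ unknown numbers $\mathbb E[Y\mid \mathrm{do}(M,T_0)]$. About $K^2/\epsilon^2$ experiments suffice, even if $M$ is never measured in them. The cost is set by a bottleneck in the graph.

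It is natural to expect that bottlenecks always set the cost, and that the graph also tells us which additional variables are worth recording. We prove that the first expectation is right for outcome-only experiments, and that both fail beyond them. Our three results concern finite alphabets, a known positive observational distribution, and the worst case at high precision.

**(i)** For the outcome-only protocol of PAG-CBO, we give upper and lower bounds with the same exponent for every diagram, every PAG, and every admissible family. The exponent is given by a minimum cut (Theorem 1).

**(ii)** For every index-coding problem, we construct a PAG and a set of mediators such that recording them lowers the exponent exactly when the coding problem is asymptotically infeasible (Theorem 2).

**(iii)** Consequently, the exponent need not be an integer, and it is undecidable whether recording given mediators lowers it (Theorem 3). Both statements hold with one target and one unidentified mechanism.

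## 2 Problem Setup

Let $\mathbf V$ be a set of $n$ variables containing the outcome $Y$. A *diagram* $G$ is an acyclic directed mixed graph on $\mathbf V$. A structural causal model is *compatible* with $G$ if each variable is a function of its parents and of independent exogenous variables, where two variables may share an exogenous variable only if a bidirected edge joins them. Structural knowledge is a nonempty class $\mathbb G$ of diagrams. The main cases are a single diagram and the class of all diagrams whose maximal ancestral graph (MAG) is represented by a given PAG (Richardson & Spirtes, 2002).

**Assumption 1 (Correct structure and positivity).** *The true model is compatible with some $G\in\mathbb G$. Its observational distribution $p(\mathbf V)$ is known and strictly positive.*

**Assumption 2 (Finite alphabets).** *Every variable takes at most $K$ values, and those of $Y$ lie in $[0,1]$.*

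Write $\mathbb M(\mathbb G,p)$ for the compatible models with distribution $p$. Remarks 1 and 2 address observational sampling and faithfulness.

**Interventions and objective.** Fix a nonempty family $\mathcal T_0$ of admissible targets $S\subseteq\mathbf V\setminus\{Y\}$. An action $a=(S,x)$ assigns arbitrary values to an admissible target. Its response is $f(a)=\mathbb E[Y\mid\mathrm{do}(S=x)]$, and it is $\epsilon$-optimal if $f(a)\le\min f+\epsilon$.

**Interventional data.** Fix a *recorded set* $R\subseteq\mathbf V\setminus\{Y\}$. An experiment applies one action to a fresh unit and returns the values of $Y$ and $R$. PAG-CBO has $R=\varnothing$. Unrecorded variables still appear in $p$.

**Certification cost.** An *$(\epsilon,\delta)$-certifier* knows $(\mathbb G,p)$, chooses experiments adaptively, and stops with a recommendation. In every model of $\mathbb M(\mathbb G,p)$, the recommendation must be $\epsilon$-optimal with probability at least $1-\delta$. Its cost is its largest expected number of experiments over these models. Let $N_R(K,\epsilon,\delta)$ be the supremum, over alphabets and $p$, of the infimal cost. The *certification exponent* is

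$$\omega(R)=\limsup_{K\to\infty}\ \log_K\Big(1+\limsup_{\epsilon\to0}\epsilon^2N_R(K,\epsilon,1/10)\Big).\tag{1}$$

**Structural reduction.** For a diagram $G$ and target $S$, let $A_S$ be the ancestors of $Y$ in $G-S$, including $Y$. Put $\partial A_S=\mathrm{Pa}(A_S)\setminus A_S\subseteq S$. Say that $S'$ *dominates* $S$ if $A_{S'}\subsetneq A_S$ and there is no edge $v\to w$ or $v\leftrightarrow w$ with $v\in A_{S'}$ and $w\in A_S\setminus A_{S'}$. An admissible target is *essential in $G$* if no admissible target dominates it. This adapts the territory condition of Lee & Bareinboim (2018) to the family $\mathcal T_0$. Some essential target always attains the optimum (Appendix B.1).

## 3 Cuts, Codes, and Certification

### 3.1 What the observational distribution leaves unknown

The *districts* of an induced subgraph $G[T]$ are its bidirected components. Let $Q[T]=P(v_T\mid\mathrm{do}(v_{\mathbf V\setminus T}))$. This function depends only on $T\cup\mathrm{Pa}(T)$, and it is the product of $Q[C]$ over the districts $C$ of $G[T]$ (Tian & Pearl, 2002). With $A=A_S$,

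$$f(S,x)=\sum_{v_A}v_Y\prod_{C\text{ district of }G[A]}Q[C].\tag{2}$$

Call such a district $C$ *hedged* if there is a set $H\supsetneq C$ such that $G[H]$ is bidirected-connected and every vertex of $H$ has a directed path to $C$ inside $H$. We call $H$ a *hedge*. If $C$ is not hedged, the identification algorithm computes $Q[C]$ from $p$ by marginalizations, products, and quotients, in a sequence determined by $G$ (Tian & Pearl, 2002; Shpitser & Pearl, 2006).

The *scope* of $C$ is $(C\cup\mathrm{Pa}(C))\setminus\{Y\}$. Form an undirected graph $\Gamma$ on $(A\cup\partial A)\setminus\{Y\}$ by making every scope a clique. Let $B$ be the union of the scopes of the hedged districts. Define $\kappa(G,S)$ as the smallest size of a vertex set meeting every path of $\Gamma$ from $\partial A$ to $B$. One-vertex paths count, and the set may contain endpoints. Finally, put

$$\kappa=\max\{\kappa(G,S):G\in\mathbb G,\ S\text{ essential in }G\}.\tag{3}$$

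Each $\kappa(G,S)$ is computable in polynomial time by maximum flow. For a PAG, (3) is a finite maximum; we do not claim an efficient way to evaluate it.

### 3.2 Diagrams that contain an index code

Let $D$ be a loopless directed graph on $\{1,\dots,k\}$, with $k\ge1$ and in-neighborhoods $D(i)$. A *$D$-code* is a subset of $[K]^k$ on which each coordinate $x_i$ is a function of $x_{D(i)}$. Let $c_D(K)$ be the largest size of a $D$-code. The asymptotic *guessing number* (Riis, 2007) is

$$\gamma(D)=\sup_{K\ge2}\log_Kc_D(K)=\lim_{K\to\infty}\log_Kc_D(K).$$

The limit equals the supremum because $c_D$ is nondecreasing and $c_D(KK')\ge c_D(K)c_D(K')$.

In index coding, a sender broadcasts $b$ symbols so that each receiver $i$, who knows $x_{D(i)}$, can recover $x_i$. The optimal asymptotic rate is $k-\gamma(D)$ (Alon et al., 2008; Mazumdar, 2015). For an integer $b\ge0$, the shortfall is

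$$\Delta=\max\{0,\ k-\gamma(D)-b\}.$$

Put $m=2k+b+1$ and define the diagram $G_{D,b}$ as follows.

| Variables | Parents | Role in experiments |
|---|---|---|
| $X_1,\dots,X_k$ and $T_0,\dots,T_m$ | none | treatments |
| $U_i$, $i\le k$ | $X_i$ | unrecorded |
| $E_j$, $j\le b$ | all $U_i$ | unrecorded |
| $W_i$, $i\le k$ | all $E_j$, and $U_l$ for $l\in D(i)$ | may be recorded |
| $F_i$, $i\le k$ | $X_i,W_i$ | unrecorded |
| $M$ | $T_1,\dots,T_m$ and all $U_i,E_j,F_i$ | unrecorded |
| $Y$ | $T_0$, $M$, and all $U_i,E_j,W_i,F_i$ | outcome |

The only bidirected edge is $T_0\leftrightarrow Y$. The only admissible target is the set of all $\sigma=k+m+1=3k+b+2$ treatments. Write $W=\{W_1,\dots,W_k\}$.

To obtain a PAG, give each vertex other than $T_0$ and $Y$ two new, unrecorded parents with no other neighbors. We call these *anchors*, and write $\mathcal G_{D,b}$ for the PAG of the enlarged diagram.

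### 3.3 Theoretical guarantees

All statements are under Assumptions 1 and 2. Proofs are in Appendix B. Constants $C_n$ depend only on $n$.

**Theorem 1 (Min-cut law for outcome-only experiments).** *Fix any $\mathbb G$ and $\mathcal T_0$.*

*(a) For all $K\ge2$ and $\epsilon,\delta\in(0,1)$,*
$$N_\varnothing(K,\epsilon,\delta)\le C_n\frac{K^\kappa}{\epsilon^2}\log\frac K\delta .$$
*If $\kappa=0$ and $\mathbb G$ is a single diagram, no experiment is needed.*

*(b) Let $d$ be the largest out-degree in $\mathbb G$ and put $L=\lfloor K/2^d\rfloor$. If $\kappa\ge1$, $L\ge2$, $\epsilon\le K^{-3n^3}$, and $\delta<1/4$, then*
$$N_\varnothing(K,\epsilon,\delta)\ge\frac{L^\kappa}{32\epsilon^2}\log\frac1{4\delta}.$$

*In particular, $\omega(\varnothing)=\kappa$.*

In the range of (b), the two bounds differ by a factor depending only on $n$ whenever $\delta\le\min\{1/K,1/10\}$.

**Theorem 2 (Recorded mediators and index coding).** *Let the structural knowledge be either the diagram $G_{D,b}$ or the PAG $\mathcal G_{D,b}$. Then $\omega(\varnothing)=\sigma$ and*

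$$\sigma-\Delta\ \le\ \omega(W)\ \le\ \sigma-\frac{\Delta}{2k}.\tag{4}$$

*More precisely, as $K\to\infty$, uniformly over $\epsilon\le K^{-2\sigma}$,*
$$K^{\sigma-\Delta-o(1)}\le\epsilon^2N_W(K,\epsilon,1/10)\le K^{\sigma-\Delta/(2k)+o(1)}.$$
*Thus recording $W$ lowers the exponent if and only if $b<k-\gamma(D)$.*

The reason is as follows. Suppose the benefit of an action $X=x$ is confined to units with $W=x$. If these units are rare, recording $W$ lets the experimenter discard the noise from all others. A hard model must therefore make $W=x$ common for most $x$. Its mechanisms must deliver $x_i$ to $W_i$ for all $i$ at once, which is the index-coding task. The upper bound shows that no other kind of model can keep the exponent at $\sigma$.

**Theorem 3 (Non-integrality and undecidability).**

*(a) There is a PAG with one admissible target and a recorded set $R$ for which $18.5\le\omega(R)\le18.95$.*

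*(b) No algorithm, given a PAG, one admissible target, and a set $R$, decides whether $\omega(R)<\omega(\varnothing)$.*

*Both statements also hold for fully specified diagrams with one bidirected edge.*

Part (a) excludes any formula for $\omega(R)$ that counts vertices or disjoint paths. Part (b) also excludes any formula by a finite linear program constructed effectively from the graph, since $\omega(\varnothing)$ is computable. Only part (b) uses the theorem of Yashfe (2025).

**Remark 1 (Finite observational samples).** The bound in Theorem 1(a) holds, with error probability $2\delta$, when $p$ is replaced by the empirical distribution of $C_nK^\kappa\log(K/\delta)/(\epsilon^2\min_vp(v))$ observations. See Appendix B.1.

**Remark 2 (Faithfulness).** As in PAG-CBO, the model class does not require faithfulness. Requiring it changes none of the stated conclusions about exponents. See Appendix B.2.

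## 4 Examples

The diagrams below become PAGs with the same costs after anchors are added (Lemma 3). In each, the only target is the set of all treatments.

**A bottleneck.** For $X_1,\dots,X_m\to M\to Y\leftarrow T_0$ with $T_0\leftrightarrow Y$, the only hedged district is $\{Y\}$. Hence $B=\{M,T_0\}$ and $\kappa=2$.

**Intervals can lose an arbitrary power of $K$.** For the same diagram, take the distribution $p$ constructed in Appendix B.3. Half of its $\Theta(K^{m+1})$ actions have both $1/2$ and $1/2-2\epsilon$ in their identified sets. Consider a procedure that must be correct for every response vector inside the sharp action-wise intervals. The proof of Lemma 1, with one alternative for each such action, shows that it needs $\Omega(K^{m+1}/\epsilon^2)$ experiments. The optimal exponent is $2$.

**Covariates can remove the bottleneck.** Add $m$ unrecorded covariates, each a parent of $M$ and $Y$. The directed paths out of the treatments do not change. However, the covariates belong to $B$, and each is adjacent in $\Gamma$ to every $X_i$. Now $\kappa=m+1$.

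## Conclusion and Future Work

For outcome-only experiments, the worst-case exponent of certification is given by a minimum cut. With partial recording, it can be a non-integer, and comparing it with that cut is undecidable. These results concern finite alphabets and precision that is polynomially small in $K$. They do not determine the cost at fixed $\epsilon$, at a particular $p$, or for continuous actions. We also leave open where $\omega(W)$ lies in the interval (4).

## A Closest Approaches

**Experimental cost.** Lattimore et al. (2016), Xiong & Chen (2023), and Jamshidi et al. (2024) bound regret or sample complexity when intermediate variables are observed. Shahverdikondori et al. (2026) obtain alphabet-dependent rates when the reward's parents are unknown. Maringgele & Etesami (2026) select experiments that narrow population bounds. These works do not determine the exponent (1).

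**Sharing across actions.** Aglietti et al. (2020b) express responses as integrals of a common base function. Javidian (2026) derives a low-rank kernel for identifiable linear Gaussian models. Theorem 1(a) uses the same kind of sharing, followed by standard linear-bandit design (Soare et al., 2014). What Theorem 1 adds is the cut around the unidentified mechanisms and the proof that its exponent is optimal in every graph. Our lower-bound models draw on the parity witnesses of Shpitser & Pearl (2006) and the perturbations of the uniform distribution in Evans (2018).

**Coding.** The relation between guessing numbers and index codes, including the covering by translates used below, is known (Riis, 2007; Alon et al., 2008; Mazumdar, 2015). Li (2023) and Kühne & Yashfe (2022) prove undecidability of exact coding and entropy problems. We need the limiting version of Yashfe (2025). Our passage from entropy vectors to codes follows ideas of Chan & Grant (2008) and Dougherty & Zeger (2006). The new step is Theorem 2, which ties these problems to the statistical cost of causal optimization.

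## B Proofs

### B.1 Proof of Theorem 1(a)

**Essential targets suffice.** Let $S'$ dominate $S$, and put $J=A_S\setminus A_{S'}$. No district of $G[A_S]$ meets both parts, so $Q[A_S]=Q[J]\,Q[A_{S'}]$. Also, $Q[J]$ does not depend on $v_{A_{S'}}$. Thus
$$f(S,x)=\sum_{v_J}Q[J]\sum_{v_{A_{S'}}}v_Y\,Q[A_{S'}]$$
is an average of responses with target $S'$. Domination strictly decreases $|A_S|$, so some essential target attains the optimum.

**Factorization through the cut.** Fix $G$ and an essential $S$, and put $A=A_S$. Let $Z$ be a minimum cut, and let $\Phi$ be the vertices reachable from $B\setminus Z$ in $\Gamma-Z$. Then $\Phi\cap\partial A=\varnothing$.

Call a district *far* if it is hedged or its scope meets $\Phi$, and *near* otherwise. A far district has its scope inside $\Phi\cup Z$. A near district is identified, and its scope avoids $\Phi$.

Set $\psi_C=\sum_{v_Y}v_YQ[C]$ if $Y\in C$, and $\psi_C=Q[C]$ otherwise. Since $Y$ has no child in $A$, each $\psi_C$ depends only on the scope of $C$. In every model compatible with $G$, equation (2) gives

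$$f(S,x)=\sum_{v_Z}\alpha(x,v_Z)\,\beta(v_Z),\tag{5}$$

where
$$\beta=\sum_{v_\Phi}\prod_{C\text{ far}}\psi_C,\qquad
\alpha=\mathbf 1\{v_Z=x\text{ on }Z\cap\partial A\}\sum_{v_{A\setminus(\Phi\cup Z\cup\{Y\})}}\ \prod_{C\text{ near}}\psi_C .$$
The vectors $\alpha(x)$ are computable from $p$ and span a space of dimension $r\le K^\kappa$. We work in that space.

**Design.** We use the exchange argument for determinant-optimal designs (see Madan et al., 2019). Let $N=\lceil64r\epsilon^{-2}\log(4K^n/\delta)\rceil\ge2r$. Choose $x_1,\dots,x_N$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_i\alpha(x_i)\alpha(x_i)^\top$. Put
$$\ell(x)=\alpha(x)^\top\Sigma^{-1}\alpha(x),\qquad w_i(x)=\alpha(x)^\top\Sigma^{-1}\alpha(x_i).$$
Replacing $x_i$ by $x$ multiplies the determinant by $(1+\ell(x))(1-\ell(x_i))+w_i(x)^2$, which must be at most $1$. Sum over $i$, using $\sum_i\ell(x_i)=r$ and $\sum_iw_i(x)^2=\ell(x)$. This gives $\ell(x)\le r/(N-r+1)\le2r/N$.

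Run these experiments and set $\hat f(x)=\sum_iw_i(x)Y_i$. If $G$ is a true diagram, this estimator is unbiased by (5). By Hoeffding's inequality and a union bound, all its errors are at most $\epsilon/8$ with probability at least $1-\delta/2$. Keep a minimizer of $\hat f$ as a candidate.

Do this for every pair $(G,S)$ in (3). Positivity makes $\alpha$ well defined even when $G$ is wrong. The number of pairs is bounded in terms of $n$. With probability at least $1-\delta/2$, the pair consisting of a true diagram and an optimal essential target supplies an $\epsilon/2$-optimal candidate. Estimate every candidate directly to accuracy $\epsilon/4$, with total failure probability $\delta/2$, and return the best. This proves the bound.

**The case $\kappa=0$.** We first note that

$$\text{every hedge }H\text{ of a district }C\text{ of }G[A]\text{ meets }\partial A.\tag{6}$$

Indeed, $H\not\subseteq A$ because $C$ is a district. A directed path inside $H$ from $H\setminus A$ to $C$ must enter $A$ from $\partial A$.

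If a hedged district exists, then $\partial A$ and $B$ are nonempty. The graph $\Gamma$ is connected, because every vertex is connected in it to a parent of $Y$, and these parents form a clique. Hence $\kappa(G,S)\ge1$. So for a single diagram with $\kappa=0$, all essential responses are identified by (2). ∎

**Proof of Remark 1.** Suppose $|\log(\hat p/p)|\le\zeta$ entrywise, with $\zeta$ small. Sums of nonnegative terms preserve relative errors, and the number of nested products and quotients in $\alpha$ is bounded in terms of $n$. Thus the plug-in $\hat\alpha$ has relative error at most $C_n\zeta$. Since $\beta\ge0$ and $f\le1$, we get $|\langle\hat\alpha(x),\beta\rangle-f(S,x)|\le C_n\zeta$.

As in Lattimore et al. (2020), $\sum_i|w_i(x)|\le\sqrt{N\ell(x)}\le\sqrt{2r}$. The bias of $\hat f$ is therefore at most $(1+\sqrt{2r})C_n\zeta$. The argument above tolerates bias $\epsilon/8$, so a small multiple of $\epsilon K^{-\kappa/2}$ suffices for $\zeta$. The multiplicative Chernoff bound gives the stated sample size. ∎

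### B.2 A testing lemma

**Lemma 1.** *Let $M_0$ and $(M_\theta)_{\theta\in\Theta}$ belong to $\mathbb M(\mathbb G,p)$, with $|\Theta|\ge2$. Let $\mathbb A_\theta$ be disjoint action sets, with $\mathbb A_\theta$ containing every $\epsilon$-optimal action of $M_\theta$. Suppose the feedback laws satisfy $\mathrm{KL}(P_0^a\|P_\theta^a)\le\tau\mathbf 1\{a\in\mathbb A_\theta\}$. For $\delta<1/4$, every $(\epsilon,\delta)$-certifier has cost at least $\frac{|\Theta|}{2\tau}\log\frac1{4\delta}$.*

*Proof.* Let $N_\theta$ count the experiments in $\mathbb A_\theta$, and let $\hat a$ be the recommendation. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives
$$\tau\,\mathbb E_0N_\theta\ge\mathrm{kl}\big(P_0(\hat a\in\mathbb A_\theta),\,P_\theta(\hat a\in\mathbb A_\theta)\big),$$
where $\mathrm{kl}$ is binary relative entropy. Averaged over $\theta$, the first argument is at most $1/2$ and the second is at least $1-\delta$. By joint convexity, the average of the right side is at least $\mathrm{kl}(1/2,1-\delta)\ge\frac12\log\frac1{4\delta}$. The sum of the $N_\theta$ is at most the total number of experiments. ∎

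We will use

$$\mathrm{kl}\big(\tfrac12,\tfrac{1\pm u}2\big)=-\tfrac12\log(1-u^2)\le u^2\qquad(|u|\le1/2).\tag{7}$$

**Proof of Remark 2.** In both applications of Lemma 1, $Y$ is binary and actions outside $\mathbb A_\theta$ have regret $2\epsilon$. Fix a positive binary model faithful to the diagram, which exists by Meek (1995) after adding one latent variable for each bidirected edge. Run it independently alongside each hard model, pair the values at each vertex, and use $(1-\epsilon/4)Y+(\epsilon/4)Y'$ as the outcome. Conditional mutual informations add, so the product is faithful. The divergences are unchanged, those regrets still exceed $\epsilon$, and the alphabets only double. ∎

### B.3 Proof of Theorem 1(b)

Fix $(G,S)$ attaining (3), put $A=A_S$, and fix a hedge $H_C$ for each hedged district. Acyclicity gives $Y\notin H_C\setminus C$.

Let $Y$ be binary, with sign $y=1-2Y$. The value of any other vertex $v$ consists of a *label* $z_v\in[L]$ and one sign $s_e\in\{\pm1\}$ for each edge $e$ directed out of $v$. All alphabets have size at most $K$.

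For $v\in A$, let $\chi_v$ be the product of $s_e$ over the directed edges that touch $v$ and have their head in $A$, multiplied by $y$ if $v=Y$. This product contains at least one sign belonging to $v$. Write $\chi_J=\prod_{v\in J}\chi_v$.

A *cylinder* for $C$ is the indicator that some labels in its scope take prescribed values; the constant $1$ is allowed. Call $C$ *active in $T$* if $C\subseteq T$ and, when $C$ is hedged, $H_C\not\subseteq T$.

**Lemma 2 (Realization).** *For each district $C$ of $G[A]$, let $\varphi_C$ be a sum of $j_C\ge0$ cylinders. Let $\Xi\ge\prod_C(1+2j_C)$ and $0\le\eta_C\le\eta:=(2\Xi)^{-n}$. There is a model compatible with $G$, with positive observational distribution, such that for every $T\subseteq\mathbf V$,*

$$Q[T]=\mathrm{unif}_T\prod_{C\text{ active in }T}(1+\eta_C\varphi_C\chi_C).\tag{8}$$

*Here $\mathrm{unif}_T$ is the uniform probability on the values of $T$.*

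*Proof.* For each cylinder $\phi$ in $\varphi_C$, create a *piece* with support $C$ and weight $\eta_C\phi\chi_C$. If $C$ is hedged, create a second piece with support $H_C$ and the opposite weight. A *selection* contains at most one piece for each district, and its weight is the product of their weights. There are at most $\Xi$ selections. The product in (8) is the total weight of the selections whose pieces are supported in $T$.

Call a nonempty selection $\pi$ *connected* if the intersection graph of its supports is connected. The union $H_\pi$ of these supports is then bidirected-connected. Let $J_\pi\subseteq H_\pi$ be the union of its districts. Factor its weight as $\prod_{v\in H_\pi}g_{\pi,v}$ by the following rules.

1. For $v\in J_\pi$, place $\chi_v$ in $g_{\pi,v}$.
2. For $v\in H_\pi\setminus J_\pi$, choose an edge $e$ from $v$ to a child in $H_\pi$. Place $s_e$ in the factors of both endpoints. The two copies cancel in the product.
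3. Place each single-label indicator of a cylinder for $C$ at a vertex of $C$ that owns the label or is a child of its owner.
4. Split the constant $\pm\prod\eta_C$ into $|H_\pi|$ factors of equal absolute value.

Each $g_{\pi,v}$ depends only on $v$ and its parents. It has mean zero over the signs of $v$, and $|g_{\pi,v}|\le\eta^{1/n}=1/(2\Xi)$.

For each connected $\pi$, choose a bidirected spanning tree of $H_\pi$ and put a fresh uniform latent sign on each tree edge. Let $\xi_{\pi,v}$ be the product of these signs at $v$. Given its parents and the latent signs, generate $v$ from the positive probability kernel
$$\mathrm{unif}_v\Big(1+\sum_{\pi\text{ connected}:\ v\in H_\pi}\xi_{\pi,v}\,g_{\pi,v}\Big).$$

To compute $Q[T]$, multiply these kernels over $v\in T$ and average the latent signs. In each term of the expansion, every vertex picks either $1$ or one $\pi$. The term vanishes if an edge of the tree of some $\pi$ has exactly one endpoint picking $\pi$. So in a surviving term, each $\pi$ is picked by no vertex or by all of $H_\pi$.

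The surviving terms correspond to families of connected selections with disjoint sets $H_\pi\subseteq T$. Two pieces for the same district overlap, so the union of such a family is a selection. Conversely, every selection splits uniquely into such a family. This proves (8). ∎

**Routing a hidden label.** By Menger's theorem, $\Gamma$ has $\kappa$ vertex-disjoint paths that meet $\partial A$ only at their first vertex and $B$ only at their last. Each path edge has an endpoint outside $B$, so it lies in the scope of an unhedged district. Assign it to one such district. For unhedged $C$, let $\varphi_C$ indicate that the labels agree across every edge assigned to $C$. If there are $l$ such edges, $\varphi_C$ is a sum of at most $L^l$ cylinders.

Assign the last vertex of each path to a hedged district whose scope contains it. For $\theta\in[L]^\kappa$ and hedged $C$, let $\varphi_C$ be the cylinder requiring label $\theta_i$ at the last vertex of each path $i$ assigned to $C$.

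Lemma 2 with $\Xi=(3L)^n$ gives a model $M_\theta$. Define $M_0$ in the same way, but with $\varphi_C=0$ for hedged $C$. No hedged district is active in $\mathbf V$, so all these models have the same $p$.

Let $q\le n$ be the number of path vertices in $A$. Since $K\ge2L\ge4$, we have $\eta^nL^{-n}\ge K^{-2n^3-n}\ge4\epsilon$. Take $\eta_C=\eta$ except at one hedged district, where it is reduced so that $L^{-q}\prod_C\eta_C=4\epsilon$.

**Responses of all admissible actions.** For $S'\in\mathcal T_0$, apply (8) with $T=\mathbf V\setminus S'$ and expand $1-2f(S',x)=\mathbb E[y\mid\mathrm{do}(S'=x)]$. Each term corresponds to a union $J$ of active districts, so $J\cap S'=\varnothing$. Its signs form the monomial $y\chi_J$.

This monomial averages to zero unless $Y\in J$ and every directed edge with head in $A$ and exactly one endpoint in $J$ has its tail in $S'$. In that case, no edge is directed from $J$ to $A\setminus J$, and $\mathrm{Pa}(J)\setminus J\subseteq S'$. The first property gives $J\subseteq A_{S'}$ and the second gives $A_{S'}\subseteq J$. No bidirected edge joins $J$ to $A\setminus J$ either, since $J$ is a union of districts. As $S$ is essential, $J=A$.

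Thus $f(S',x)=1/2$ unless $A_{S'}=A$. If $A_{S'}=A$, then $\partial A\subseteq S'$, and every district is active by (6). The product of the $\varphi_C$ requires every label on path $i$ to equal $\theta_i$. In $M_\theta$, this gives
$$f(S',x)=\tfrac12-2\epsilon\,\chi(x)\,\mathbf 1\{\text{the first vertices of the paths have labels }\theta\},$$
where $\chi(x)$ is the nonempty product of the signs on edges from $\partial A$ to $A$. In $M_0$, every response is $1/2$.

Let $\mathbb A_\theta$ contain the actions with $A_{S'}=A$ for which this indicator is one. The optimum in $M_\theta$ is $1/2-2\epsilon$. By (7), Lemma 1 applies with $|\Theta|=L^\kappa$ and $\tau=16\epsilon^2$. ∎

### B.4 Proof of Theorem 2

We first reduce the PAG statement to the diagram statement.

**Lemma 3 (Anchors).** *Suppose that the only bidirected edge of $G$ is $T_0\leftrightarrow Y$, that the only neighbor of $T_0$ is its child $Y$, and that $Y$ has another parent and no children. Add anchors as in Section 3.2. For targets and recorded sets among the original variables, the resulting PAG has the same costs $N_R$ as $G$.*

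*Proof.* The enlarged diagram has no inducing path with an interior vertex. Its MAG is therefore obtained by deleting the bidirected edge. Markov equivalent MAGs have the same adjacencies and unshielded colliders. Thus every MAG in the class has arrowheads at $v$ on the edges from its two anchors, and an arrowhead at $Y$ on the edge from $T_0$. For an original edge $v\to w$ with $v\ne T_0$, the triple (anchor, $v$, $w$) is an unshielded non-collider. Hence this edge also keeps its direction.

Take any diagram in the class. Its edges join only pairs adjacent in the MAG, and no directed edge is reversed. Each anchor is joined to its vertex $v$ by an edge into $v$. If an original edge $v\to w$ with $v\ne T_0$ were replaced or accompanied by $v\leftrightarrow w$, there would be an inducing path from an anchor of $v$ to $w$. These two vertices are not adjacent, so this cannot happen.

The anchors of $v$ and their exogenous variables can therefore be absorbed into private noise for $v$, leaving a model compatible with $G$. So a certifier for $G$ works for the PAG. Conversely, every model for $G$ extends by independent uniform anchors, which reveal nothing. ∎

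From now on we work with $G_{D,b}$. An action is $a=(x,t)$, where $t=(t_0,\dots,t_m)$. The law of $W$ under this action depends only on $x$, and we denote it by $P_x$.

#### Lower bound

Let $K\ge4$ and $L=\lfloor K/2\rfloor$. Take a largest $D$-code in $\mathbb Z_L^k$. Its translates are also $D$-codes. A fixed point is covered by $L^b$ independent random translates with probability at least $1-\exp(-L^{b-k}c_D(L))$. Hence some $L^b$ translates have a union $\mathcal X$ with
$$|\mathcal X|\ge\tfrac12\min\{L^k,\ L^bc_D(L)\}=K^{k-\Delta-o(1)}.$$
Encode $x\in\mathcal X$ by the index in $\mathbb Z_L^b$ of a translate containing it. Then $x_i$ can be decoded from this index and $x_{D(i)}$. Extend the encoder and decoders arbitrarily to other inputs.

Every variable except the binary $Y$ has a label in $\mathbb Z_L$. The variables $T_0$, $F_i$, and $M$ also have a sign. Let $h\in\mathbb Z_L^m$ list the labels of the $m$ unrecorded variables $U_i,E_j,F_i,M$. The mechanisms are as follows, with independent private randomness.

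- The treatments are uniform. The sign of $T_0$ is a latent sign $\xi$ shared with $Y$.
- With probability $1/2$ each, $U_i$ copies $X_i$, $E_j$ outputs the $j$th encoder symbol of $U$, and $W_i$ applies decoder $i$. Otherwise the variable is uniform.
- The labels of $F_i$ and $M$ are uniform. The sign of $F_i$ has mean $\frac12\mathbf 1\{W_i=X_i\}$. The sign of $M$ has mean $\frac12\mathbf 1\{(T_1,\dots,T_m)=h\}$.

In $M_0$, the outcome is an independent fair coin. For $\theta=(x^\circ,t_0^\circ,h^\circ)\in\Theta=\mathcal X\times\mathbb Z_L\times\mathbb Z_L^m$, define $M_\theta$ by giving $1-2Y$ the conditional mean
$$\lambda_\theta\,(1-\xi\operatorname{sgn}T_0)\ \mathbf 1\{(W,\ \mathrm{label}(T_0),\ h)=\theta\}\ \operatorname{sgn}M\prod_i\operatorname{sgn}F_i .$$
Here $\lambda_\theta=2^{k+3}\epsilon/\pi_\theta$, where
$$\pi_\theta=P(W=x^\circ,\ h=h^\circ\mid\mathrm{do}(X=x^\circ))\ge(2L)^{-(k+m)}\ge K^{1-\sigma}.$$
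Since $\epsilon\le K^{-2\sigma}$, we have $\lambda_\theta\le1/2$, so the mechanism is valid.

Without intervention, $\xi=\operatorname{sgn}T_0$. All these models therefore share one positive $p$. Under intervention, $\xi$ is independent of the parents of $Y$, and the factor containing it averages to $1$.

Let $\mathbb A_\theta$ be the set of actions whose labels are $x=x^\circ$, $t_0=t_0^\circ$, and $(t_1,\dots,t_m)=h^\circ$. Averaging the signs given the labels yields
$$\mathbb E_\theta\big[(1-2Y)\mathbf 1\{W=w\}\mid a\big]=4\epsilon\,\mathbf 1\{a\in\mathbb A_\theta,\ w=x^\circ\}.$$
So $f=1/2-2\epsilon$ on $\mathbb A_\theta$. Elsewhere, $f=1/2$ and the feedback law equals that of $M_0$.

Since $x^\circ\in\mathcal X$, we have $P:=P_{x^\circ}(x^\circ)\ge2^{-(2k+b)}$. By (7), the divergence of $(W,Y)$ on $\mathbb A_\theta$ is at most $P(4\epsilon/P)^2\le2^{2k+b+4}\epsilon^2$. Lemma 1 with $|\Theta|=K^{\sigma-\Delta-o(1)}$ proves the lower bound.

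If only $Y$ is reported, the divergence is at most $16\epsilon^2$ for every $x^\circ\in\mathbb Z_L^k$. Hence $\omega(\varnothing)\ge\sigma$. Sampling all actions directly gives equality.

#### Upper bound

Now let the alphabets and the model be arbitrary. Write $h=(u,e,\phi,\mu)$ for the full values of $(U,E,F,M)$. The mechanisms of $U,E,W,F,M$ are unconfounded, so they equal the corresponding conditionals of $p$. The conditional mean of $Y$ under intervention is an unknown function of $(t_0,h,w)$.

**Step 1: known subspaces.** Let $g_w(a)=\mathbb E[Y\mathbf 1\{W=w\}\mid a]$. The factors for $E$, $W$, and $Y$ involve the action only through $t_0$. Thus, for some coefficients $\beta_w$,
$$g_w(x,t)=\sum_{t_0',h}\beta_w(t_0',h)\,\mathbf 1\{t_0=t_0'\}\,p(\mu\mid t_{1:m},u,e,\phi)\prod_ip(u_i\mid x_i)\,p(\phi_i\mid x_i,w_i).$$

For each $i$ and $w_i$, let $\mathcal V_{i,w_i}$ be the span, over all $(t_0',h)$, of the functions
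$$(x_i,t)\mapsto\mathbf 1\{t_0=t_0'\}\,p(\mu\mid t_{1:m},u,e,\phi)\,p(u_i\mid x_i)\,p(\phi_i\mid x_i,w_i).$$
Its dimension is at most $K^{m+1}$. Let $\ell_{i,w_i}(x_i,t)$ be the diagonal of the orthogonal projection onto it, in the standard inner product.

Let $\mathcal V_w$ consist of the functions of $(x,t)$ that belong to $\mathcal V_{i,w_i}$ for every $i$ and every fixed $x_{-i}$. Then $g_w\in\mathcal V_w$. The orthogonal projection $\Pi_w$ onto $\mathcal V_w$ is computable from $p$. For each $i$, the space $\mathcal V_w$ lies in the orthogonal sum of copies of $\mathcal V_{i,w_i}$ indexed by $x_{-i}$. Therefore

$$\Pi_w(a,a)\le\min_i\ell_{i,w_i}(x_i,t)\qquad\text{for }a=(x,t).\tag{9}$$

**Step 2: an unbiased estimator.** A *sweep* runs every action $a'$ once and observes $(W^{a'},Y^{a'})$. Put
$$\hat f(a)=\sum_{a'}\Pi_{W^{a'}}(a,a')\,Y^{a'}.$$
Its mean is $\sum_w(\Pi_wg_w)(a)=\sum_wg_w(a)=f(a)$. By independence, its variance is at most the known quantity
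$$v(a)=\sum_{a'=(x',t')}\ \sum_wP_{x'}(w)\,\Pi_w(a,a')^2 .$$

Define $q_i(x_i\mid w_i)=K^{-(m+1)}\sum_t\ell_{i,w_i}(x_i,t)$. The trace of a projection is its rank, so $\sum_{x_i}q_i(x_i\mid w_i)\le1$. Using $\sum_a\Pi_w(a,a')^2=\Pi_w(a',a')$ and (9), we obtain

$$\sum_av(a)\le K^{m+1}\sum_{x,w}P_x(w)\min_iq_i(x_i\mid w_i).\tag{10}$$

**Step 3: the variances define decoders.** Increase each $q_i$ to a probability kernel, and use it to guess $x_i$ from $W_i$. Realize these kernels and the mechanisms of $U,E,W$ by independent random functions. Then $\sum_{x,w}P_x(w)\prod_iq_i(x_i\mid w_i)$, with the original $q_i$, is at most the expected number of vectors $x$ for which all guesses are right.

Fix the random functions. Guess $i$ is now a function of the value of $E$ and of $x_{D(i)}$. Hence the correctly guessed vectors that produce a given value of $E$ form a $D$-code. There are at most $K^b$ values of $E$, so
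$$\sum_{x,w}P_x(w)\prod_iq_i(x_i\mid w_i)\le\min\{K^k,K^{b+\gamma(D)}\}=K^{k-\Delta}.$$

In (10), bound the minimum by the geometric mean and apply Hölder's inequality. Since $\sum_{x,w}P_x(w)\le K^k$,

$$\sum_av(a)\le K^{m+1}(K^k)^{1-1/k}(K^{k-\Delta})^{1/k}=K^{\sigma-\Delta/k}.\tag{11}$$

**Step 4: allocation.** Let $\rho=K^{-\Delta/(2k)}$. By (11), at most $K^\sigma\rho$ actions have $v(a)>\rho$. Estimate each of them directly from $\lceil2\epsilon^{-2}\log(2K^\sigma/\delta)\rceil$ outcomes.

For any other action, the average of $\hat f(a)$ over $\lceil16\rho/\epsilon^2\rceil$ sweeps is within $\epsilon/2$ of $f(a)$ with probability at least $3/4$. Take the median of $\lceil8\log(K^\sigma/\delta)\rceil$ independent such averages. The same sweeps serve all these actions.

With probability at least $1-\delta$, every estimate is within $\epsilon/2$, and their minimizer is $\epsilon$-optimal. The number of experiments is
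$$O\big((K^\sigma\rho\,\epsilon^{-2}+K^\sigma)\log(2K^\sigma/\delta)\big).$$
Since $\rho\ge K^{-1/2}$, the first term dominates for $\epsilon\le K^{-2\sigma}$. ∎

### B.5 Proof of Theorem 3

**Part (a).** Let $D$ be the five-cycle with edges in both directions. It is well known that $\gamma(D)=5/2$, and we recall the proof. Put a $q$-ary symbol on each edge of the cycle and let each vertex store its two symbols. This gives $c_D(q^2)\ge q^5$.

Conversely, take a uniform word of any $D$-code, and let $\mathsf H$ be entropy in base $K$. Submodularity and the code constraints give
$$\mathsf H(\text{all})=\mathsf H(1234)\le \mathsf H(123)+\mathsf H(234)-\mathsf H(23)\le4-\mathsf H(23).$$
Also $\mathsf H(\text{all})=\mathsf H(235)\le \mathsf H(23)+1$. Adding gives $\mathsf H(\text{all})\le5/2$.

With $b=2$, we have $k=5$, $\sigma=19$, and $\Delta=1/2$. Equation (4) proves (a).

**Part (b).** A function $h$ on the subsets of $[r]$ is *almost entropic* if it is a limit of joint-entropy functions of $r$ finitely valued random variables. These functions form a closed convex cone (Zhang & Yeung, 1997). We use the following result.

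> **Theorem (Yashfe, 2025).** No algorithm decides, given $r$ and $h:2^{[r]}\to\mathbb Z_{\ge0}$, whether $h$ is almost entropic.

Put $t=h([r])$. We may assume that $h(\varnothing)=0$, $t>0$, and $h(I)\le t$ for all $I$, since the other cases are trivial to decide.

**Lemma 4.** *From such an $h$, one can compute a loopless directed graph $D$ on $k$ vertices and an integer $\tau\le k$ such that $\gamma(D)\ge\tau$ if and only if $h$ is almost entropic.*

Given the lemma, set $b=k-\tau$. By Theorem 2, $\omega(W)<\omega(\varnothing)$ holds exactly when $h$ is not almost entropic, both for $G_{D,b}$ and for $\mathcal G_{D,b}$. This proves (b).

*Proof of Lemma 4.* We first build a graph with integer vertex weights. Below, $I$ ranges over the nonempty subsets of $[r]$. There are families of *pads* $\mathcal P_0=\{P_{0,I}\}_I$ and $\mathcal P_i=\{P_{i,I}\}_{I\ni i}$ for $i\in[r]$.

| Vertex | Weight | In-neighbors |
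|---|---|---|
| $Z$ | $t$ | $\mathcal P_0$ |
| $Z_I$ | $h(I)$ | $Z$ |
| $Z'_I$ | $t-h(I)$ | $Z$ |
| $A_i$ | $h(\{i\})$ | $\mathcal P_i$ |
| $P_{0,I}$ | $t$ | the rest of $\mathcal P_0$, $Z'_I$, and $A_I=(A_i)_{i\in I}$ |
| $P_{i,I}$ | $h(\{i\})$ | the rest of $\mathcal P_i$, and $Z_I$ |

Obtain $D$ by replacing each vertex of weight $c$ by $c$ copies, each receiving edges from all copies of its in-neighbors. A $D$-code is then a set of assignments in which a vertex of weight $c$ takes at most $K^c$ values and is a function of its in-neighbors. Let $s_i$ be the total weight of all but one pad of $\mathcal P_i$, and put $\tau=t+\sum_{i=0}^rs_i$. Clearly $\tau\le k$.

*Suppose $\gamma(D)\ge\tau$.* Take codes whose rates tend to $\gamma(D)$, and consider the base-$K$ entropy functions of their uniform words. A subsequence converges to an almost entropic function $g$. It obeys all Shannon inequalities. Moreover, $g(\text{all})\ge\tau$, each vertex has entropy at most its weight, and each has zero conditional entropy given its in-neighbors. We say that a set *determines* a vertex when this conditional entropy is zero.

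Let $\Omega$ be the set of vertices outside $\mathcal P_0$. It is determined by $Z,\mathcal P_1,\dots,\mathcal P_r$. The pad constraints give $g(\mathcal P_i\mid Z)\le s_i$ for $i\ge1$, and $g(\mathcal P_0\mid\Omega)\le s_0$. Hence
$$\tau\le g(\text{all})\le g(Z)+\sum_{i\ge1}g(\mathcal P_i\mid Z)+g(\mathcal P_0\mid\Omega)\le\tau .$$
All these bounds are therefore equalities. In particular, $g(Z)=t$.

Fix $I$, and write $\mathcal Q=\mathcal P_0\setminus\{P_{0,I}\}$ and $J=(A_I,Z'_I)$. Then $g(\mathcal Q\mid\Omega)=s_0\ge g(\mathcal Q)$. Since $\Omega$ contains $J$ and $Z$, it follows that $g(\mathcal Q\mid J,Z)=g(\mathcal Q\mid J)$. Also, $(\mathcal Q,J)$ determines $Z$. The chain rule gives

$$g(Z\mid J)=g(\mathcal Q\mid J)-g(\mathcal Q\mid J,Z)=0.\tag{12}$$

Thus $g(A_I)\ge t-g(Z'_I)\ge h(I)$. For $I=\{i\}$, the pair $J$ has total weight $t=g(Z)$ and determines $Z$. So $Z$ determines $A_i$.

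Now fix $i\in I$, and take $\mathcal Q=\mathcal P_i\setminus\{P_{i,I}\}$. We have $g(\mathcal Q\mid Z)=s_i\ge g(\mathcal Q)$. The vertex $Z$ determines both $Z_I$ and $A_i$, and $(\mathcal Q,Z_I)$ determines $A_i$. The calculation in (12) now gives $g(A_i\mid Z_I)=0$. Consequently $g(A_I)\le g(Z_I)\le h(I)$.

So $h(I)=g(A_I)$ for every $I$, and $h$ is almost entropic.

*Suppose $h$ is almost entropic.* Fix $\eta>0$, and choose random variables whose joint entropies, in bits, are within $\eta$ of $h$. For $N$ independent copies, let $\mathcal S$ be the set of sequences whose projection to each $I$ has probability between $2^{-N(h(I)+2\eta)}$ and $2^{-N(h(I)-2\eta)}$. For large $N$, this set has probability at least $1/2$. It follows that:

- $|\mathcal S|\ge2^{N(t-2\eta)-1}$;
- its projection to $I$ has at most $2^{N(h(I)+2\eta)}$ elements;
- each fiber of that projection has at most $2^{N(t-h(I)+4\eta)}$ elements.

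Put $K=2^N$ and $\Lambda=\lceil2^{4\eta N}\rceil$. Temporarily let a vertex of weight $c$ take values in a cyclic group of order $K^c\Lambda$. Let $Z$ range over $\mathcal S$. Let $Z_I$ and $A_i$ be its projections to $I$ and $\{i\}$, and let $Z'_I$ be its index within its fiber. All these values can be encoded injectively in their groups. Let the pads range over all values for which $\mathcal P_0$ sums to $Z$ and each $\mathcal P_i$ sums to $A_i$.

Every vertex is now a function of its in-neighbors, and there are at least $K^{\tau-2\eta}/2$ assignments. Split each group into $\Lambda$ blocks of size $K^c$, and keep the assignments with the most common tuple of blocks. They form a $D$-code over $K$ symbols of size at least $K^{\tau-2\eta}/(2\Lambda^\nu)$, where $\nu$ is the number of weighted vertices. Letting $N\to\infty$ gives $\gamma(D)\ge\tau-(2+4\nu)\eta$. Since $\eta$ was arbitrary, $\gamma(D)\ge\tau$. ∎
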